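# A SHORT PROOF OF ERGODIC CONVERGENCE IN SUBGRADIENT OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

Consider the conditional subgradient method for a solvable convex program in $\Re^n$, with bounded subgradients and normal terms, and with step lengths that are square summable but not summable. Larsson, Patriksson and Strömberg proved that the averages of the subgradients, weighted by the step lengths, approach the set of subgradients which certify the optimality of the limit of the iterates.

We derive this theorem, including the existence and optimality of that limit, from one elementary inequality. It is the usual estimate for a subgradient step, written with two comparison points instead of one. Placing either point at a solution gives one half of the optimality conditions, and placing both there gives the convergence of the iterates. The proof needs no averaged normal vectors, affine underestimates, approximate subgradients or conjugate functions.

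KEY WORDS: Convex programming, conditional subgradient method, ergodic sequences, optimality conditions

## 1 INTRODUCTION

The subgradients generated by a subgradient method may keep oscillating while the iterates converge, and none of them need be close to a certificate of optimality. Larsson, Patriksson and Strömberg (1998, Thm. 3.9) showed that averaging removes this defect. Their proof takes the convergence of the iterates from an earlier paper, and then follows averages of normal vectors, objective values and linearization errors to the limit.

This note gives a direct proof under the same assumptions. The classical analysis of a subgradient step compares the current iterate with some other point twice: once in the subgradient inequality, and once in the expansion of a squared distance. If these two points are allowed to differ, then the averaged subgradient appears when the estimates are summed, and the theorem can be read off. The ingredients are known, and are credited in the next section. Our contribution is the reduction of the whole theorem to this single estimate.

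## 2 BACKGROUND AND BASIC CONCEPTS

Throughout, $f:\Re^n\to\Re$ is convex, $X\subseteq\Re^n$ is closed and convex, and the program

$$\text{[P]}\qquad f^*=\min_{\mathbf x\in X}f(\mathbf x)$$

has a nonempty solution set $X^*$. At $\mathbf x\in X$, the *subdifferential* and the *normal cone* are

$$\partial f(\mathbf x)=\{\boldsymbol\gamma\in\Re^n\mid \boldsymbol\gamma^T(\mathbf z-\mathbf x)\le f(\mathbf z)-f(\mathbf x),\ \ \forall\,\mathbf z\in\Re^n\},\tag{1}$$

$$N_X(\mathbf x)=\{\boldsymbol\nu\in\Re^n\mid \boldsymbol\nu^T(\mathbf y-\mathbf x)\le 0,\ \ \forall\,\mathbf y\in X\}.\tag{2}$$

Any element of $\partial f(\mathbf x)\cap-N_X(\mathbf x)$ thus certifies that $\mathbf x$ solves [P].

We write $\mathtt{proj}$ and $\mathtt{dist}$ for Euclidean projection and distance. Only two facts from convex analysis enter the proofs. The first is that $f$ is continuous (Rockafellar, 1970, Cor. 10.1.1). The second is that

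$$\|\mathtt{proj}(\mathbf w,X)-\mathbf y\|\le\|\mathbf w-\mathbf y\|,\qquad \mathbf w\in\Re^n,\ \mathbf y\in X\tag{3}$$

(e.g., Hiriart-Urruty and Lemaréchal, 1993, Sec. III:3.1).

Starting from $\mathbf x^0\in X$, the *conditional subgradient method* (Larsson et al., 1996) selects $\boldsymbol\gamma^t\in\partial f(\mathbf x^t)$ and $\boldsymbol\nu^t\in N_X(\mathbf x^t)$, and sets

$$\mathbf x^{t+1}=\mathtt{proj}\big(\mathbf x^t-\alpha_t(\boldsymbol\gamma^t+\boldsymbol\nu^t),\,X\big),\qquad t=0,1,\dots.\tag{4}$$

The choice $\boldsymbol\nu^t=\mathbf 0$ gives the ordinary projected subgradient method. As in Larsson et al. (1998), we assume that

$$\alpha_t>0,\ \forall t,\qquad \sum_{t=0}^\infty\alpha_t=\infty,\qquad \sum_{t=0}^\infty\alpha_t^2<\infty,\tag{5}$$

and that $\{\boldsymbol\gamma^t\}$ and $\{\boldsymbol\nu^t\}$ are bounded. We fix $M$ such that $\|\boldsymbol\gamma^t\|+\|\boldsymbol\nu^t\|\le M$ for all $t$.

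Two lines of earlier work are relevant. In the first, averaging is used to recover optimality information in the limit. For Lagrangean duals of linear programs this goes back to Shor (1985, pp. 116–118); see also Anstreicher and Wolsey (2009), whose proof relies on the convergence of the iterates. The theorem considered here is revisited in Larsson et al. (2012), and Kiwiel et al. (2007) recover objective and constraint subgradients in ballstep methods.

The second line bounds duality gaps after finitely many steps (Nesterov, 2009; Nemirovski et al., 2010; Peña, 2017). The idea of using the distance estimate at an arbitrary feasible point, separately from the subgradient inequality, belongs to this line; see Cox et al. (2014, Props. 2.1 and 3.1) for bounded feasible sets. Closest to our argument is the perturbed Fenchel duality inequality of Gutman and Peña (2023, Thm. 1 and Prop. 3), which they use to derive convergence rates. When $\boldsymbol\nu^t=\mathbf 0$ for all $t$, it implies our estimate (7), so we claim no novelty for that estimate. None of these results is used below.

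In Sec. 3 we prove the basic inequality, deduce the theorem (Thm. 3.5), and compare the proof with the earlier arguments. Sec. 4 concludes.

## 3 MAIN THEORETICAL RESULTS

### 3.1 Preliminaries

**Definition 3.1.** For $t\ge1$, the *cumulative step length* and the *ergodic subgradient* are

$$A_t=\sum_{s=0}^{t-1}\alpha_s\qquad\text{and}\qquad \mathbf g^t=A_t^{-1}\sum_{s=0}^{t-1}\alpha_s\boldsymbol\gamma^s.$$

Note that $\{A_t\}\to\infty$ and $\|\mathbf g^t\|\le M$.

In the following lemma, $\mathbf z$ is the test point of definition (1) and $\mathbf y$ is that of definition (2).

**Lemma 3.2 (Two-point inequality).** *For all $\mathbf y\in X$, $\mathbf z\in\Re^n$ and $s\ge0$,*

$$2\alpha_s\Big[(\boldsymbol\gamma^s)^T(\mathbf z-\mathbf y)+f(\mathbf x^s)-f(\mathbf z)\Big]\le\|\mathbf x^s-\mathbf y\|^2-\|\mathbf x^{s+1}-\mathbf y\|^2+M^2\alpha_s^2.\tag{6}$$

**Proof.** By (1) and then (2),

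$$(\boldsymbol\gamma^s)^T(\mathbf z-\mathbf y)+f(\mathbf x^s)-f(\mathbf z)\le(\boldsymbol\gamma^s)^T(\mathbf x^s-\mathbf y)\le(\boldsymbol\gamma^s+\boldsymbol\nu^s)^T(\mathbf x^s-\mathbf y).$$

By (3) and (4), on expanding the square,

$$\|\mathbf x^{s+1}-\mathbf y\|^2\le\|\mathbf x^s-\mathbf y\|^2-2\alpha_s(\boldsymbol\gamma^s+\boldsymbol\nu^s)^T(\mathbf x^s-\mathbf y)+M^2\alpha_s^2.$$

Multiply the first inequality by $2\alpha_s$ and add the second. □

### 3.2 Convergence of the ergodic subgradients and of the iterates

We begin with the averages, for which no information on the behaviour of $\{\mathbf x^t\}$ is required.

**Theorem 3.3 (Convergence of the averages).** *For every $\mathbf x^*\in X^*$, the set $\partial f(\mathbf x^*)\cap-N_X(\mathbf x^*)$ is nonempty, and its distance from $\mathbf g^t$ tends to zero.*

**Proof.** Use $f(\mathbf x^s)\ge f^*$ in (6), sum over $s=0,\dots,t-1$, discard the term $-\|\mathbf x^t-\mathbf y\|^2$, and divide by $2A_t$. This gives

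$$(\mathbf g^t)^T(\mathbf z-\mathbf y)\le f(\mathbf z)-f^*+\frac{\|\mathbf x^0-\mathbf y\|^2+M^2\sum_{s=0}^{t-1}\alpha_s^2}{2A_t}.\tag{7}$$

For each fixed $\mathbf y$, the fraction tends to zero by (5). Every accumulation point $\mathbf g$ of $\{\mathbf g^t\}$ therefore satisfies

$$\mathbf g^T(\mathbf z-\mathbf y)\le f(\mathbf z)-f^*,\qquad\forall\,\mathbf y\in X,\ \ \forall\,\mathbf z\in\Re^n.\tag{8}$$

With $\mathbf y=\mathbf x^*$, this says that $\mathbf g\in\partial f(\mathbf x^*)$. With $\mathbf z=\mathbf x^*$, it says that $-\mathbf g\in N_X(\mathbf x^*)$.

Since $\{\mathbf g^t\}$ is bounded, each of its subsequences has an accumulation point, which lies in $\partial f(\mathbf x^*)\cap-N_X(\mathbf x^*)$. Hence this set is nonempty, and no subsequence stays a fixed positive distance away from it. □

Placing both points at a solution yields the convergence result of Larsson et al. (1996, Thm. 2.7). The reasoning is the standard quasi-Fejér argument (e.g., Correa and Lemaréchal, 1993, and Alber et al., 1998), which we give in full.

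**Proposition 3.4 (Convergence of the iterates).** *$\{\mathbf x^t\}\to\mathbf x^\infty$ for some $\mathbf x^\infty\in X^*$.*

**Proof.** Take $\mathbf z=\mathbf y\in X^*$ in (6). Then the nonnegative quantity

$$\|\mathbf x^t-\mathbf y\|^2+M^2\sum_{s=t}^\infty\alpha_s^2$$

decreases by at least $2\alpha_t(f(\mathbf x^t)-f^*)\ge0$ when $t$ increases by one. Consequently, $\{\|\mathbf x^t-\mathbf y\|\}$ converges for every $\mathbf y\in X^*$, and $\sum_t\alpha_t(f(\mathbf x^t)-f^*)<\infty$.

The first conclusion shows that $\{\mathbf x^t\}$ is bounded. The second, with $\sum_t\alpha_t=\infty$, gives $\liminf_t f(\mathbf x^t)=f^*$. As $f$ is continuous and $X$ is closed, some subsequence of $\{\mathbf x^t\}$ converges to a point $\mathbf x^\infty\in X^*$. The convergent sequence $\{\|\mathbf x^t-\mathbf x^\infty\|\}$ must then have limit zero. □

Together, the two statements give Thm. 3.9 of Larsson et al. (1998).

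**Theorem 3.5 (Optimality fulfilment).** *Suppose that $X^*\neq\emptyset$ and that the method (4) is run with step lengths satisfying (5) and with bounded sequences $\{\boldsymbol\gamma^t\}$ and $\{\boldsymbol\nu^t\}$. Then $\{\mathbf x^t\}\to\mathbf x^\infty\in X^*$ and*

$$\big\{\mathtt{dist}\big(\mathbf g^t,\ \partial f(\mathbf x^\infty)\cap-N_X(\mathbf x^\infty)\big)\big\}\to0.$$

*In the unconstrained case $X=\Re^n$, we have $\{\mathbf g^t\}\to\mathbf 0$.*

**Proof.** Apply Thm. 3.3 to the point $\mathbf x^\infty$ of Prop. 3.4. If $X=\Re^n$, then $N_X(\mathbf x^\infty)=\{\mathbf 0\}$. □

**Remark 3.6 (Weaker step length conditions).** Thm. 3.3 remains true if the condition $\sum_t\alpha_t^2<\infty$ in (5) is replaced by $\{\alpha_t\}\to0$, which admits $\alpha_t=1/\sqrt{t+1}$. Indeed, given $\varepsilon>0$, choose $r$ such that $\alpha_s\le\varepsilon$ for $s\ge r$. Then $\sum_{s<t}\alpha_s^2\le\sum_{s<r}\alpha_s^2+\varepsilon A_t$, so the fraction in (7) still tends to zero. Convergence of the iterates is not asserted in this case.

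**Remark 3.7 (Comparison with the original proof).** Larsson et al. (1998) use seven auxiliary sequences: three averages of normal vectors, an average of objective values, affine underestimates of $f$, their errors, and valid inequalities for $X$. These are controlled in their Lemmas 3.3, 3.4 and 3.6, the last two of which invoke the convergence of the iterates. The two inclusions are then obtained by separate limit arguments (their Thms. 3.7 and 3.8).

Here none of these sequences occurs, for two reasons. First, the original proof reaches the normal cone by constructing an approximate normal vector that cancels $\mathbf g^t$. Leaving $\mathbf y$ free lets us check (2) directly, so the normal terms and projection steps can be discarded as they arise. Second, the bound $f(\mathbf x^s)\ge f^*$ and the telescoping sum remove all iterates except $\mathbf x^0$ from (7). No error has to be carried from $\mathbf x^t$ to $\mathbf x^\infty$, and one passage to the limit gives both inclusions.

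**Remark 3.8 (Comparison with the duality approach).** For $\boldsymbol\nu^t=\mathbf 0$, one could instead obtain (7) by specializing Thm. 1 of Gutman and Peña (2023) and writing out the conjugates. That theorem rests on an identity involving three conjugate functions, the normal vectors produced by the projections, and a second dual average. Le. 3.2 replaces these with two lines, covers nonzero normal terms, and also supplies the convergence of the iterates.

## 4 CONCLUSIONS AND FURTHER RESEARCH

The ergodic convergence theorem of Larsson, Patriksson and Strömberg requires only a few lines beyond the classical convergence proof for the iterates. Its three assertions, concerning the subdifferential, the normal cone and the iterates, correspond to the choices $\mathbf y=\mathbf x^*$, $\mathbf z=\mathbf x^*$ and $\mathbf y=\mathbf z=\mathbf x^*$ in one inequality.

The finite identification and multiplier results of their paper have not been treated here, and their proofs make further use of the limit $\mathbf x^\infty$. In view of Remark 3.6, it is natural to ask which of them have counterparts without square summable step lengths.

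## REFERENCES

1. Ya.I. Alber, A.N. Iusem and M.V. Solodov (1998), On the projected subgradient method for nonsmooth convex optimization in a Hilbert space, *Mathematical Programming*, 81, pp. 23–35.
2. K.M. Anstreicher and L.A. Wolsey (2009), Two "well-known" properties of subgradient optimization, *Mathematical Programming*, 120, pp. 213–220.
3. R. Correa and C. Lemaréchal (1993), Convergence of some algorithms for convex minimization, *Mathematical Programming*, 62, pp. 261–275.
4. B. Cox, A. Juditsky and A. Nemirovski (2014), Dual subgradient algorithms for large-scale nonsmooth learning problems, *Mathematical Programming*, 148, pp. 143–180. Numbering follows arXiv:1302.2349.
5. D.H. Gutman and J.F. Peña (2023), Perturbed Fenchel duality and first-order methods, *Mathematical Programming*, 198, pp. 443–469. Numbering follows arXiv:1812.10198, version of August 2020.
6. J.-B. Hiriart-Urruty and C. Lemaréchal (1993), *Convex Analysis and Minimization Algorithms I*, Springer-Verlag, Berlin.
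7. K.C. Kiwiel, T. Larsson and P.O. Lindberg (2007), Lagrangian relaxation via ballstep subgradient methods, *Mathematics of Operations Research*, 32, pp. 669–686.
8. T. Larsson, M. Patriksson and A.-B. Strömberg (1996), Conditional subgradient optimization: Theory and applications, *European Journal of Operational Research*, 88, pp. 382–403.
9. T. Larsson, M. Patriksson and A.-B. Strömberg (1998), Ergodic convergence in subgradient optimization, *Optimization Methods and Software*, 9, pp. 93–120.
10. T. Larsson, M. Patriksson and A.-B. Strömberg (2012), Ergodic convergence in subgradient optimization – with application to simplicial decomposition of convex programs, *Contemporary Mathematics*, 568.
11. A. Nemirovski, S. Onn and U.G. Rothblum (2010), Accuracy certificates for computational problems with convex structure, *Mathematics of Operations Research*, 35, pp. 52–78.
12. Yu. Nesterov (2009), Primal-dual subgradient methods for convex problems, *Mathematical Programming*, 120, pp. 221–259.
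13. J. Peña (2017), Convergence of first-order methods via the convex conjugate, *Operations Research Letters*, 45, pp. 561–564.
14. R.T. Rockafellar (1970), *Convex Analysis*, Princeton University Press, Princeton, NJ.
15. N.Z. Shor (1985), *Minimization Methods for Non-Differentiable Functions*, Springer-Verlag, Berlin.
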